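\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fat}{\mathrm{fat}}

\begin{document}

\title{A Mistake-Bound Characterization of Learning Against Adversaries with Memory and Application to Convex Optimization and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds against oblivious adversaries with memory have mostly been derived one problem at a time, first for experts and then for Online Convex Optimization (OCO). We show that they are governed by a single memoryless quantity, a randomized mistake bound $d(\gamma)$ with margin $\gamma$. For every class of bounded losses, convex or not, the policy regret over $T$ rounds with memory $m$ is at most
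$\tilde{\cO}\big(\sqrt{mT}+\sup_\gamma\min\{\gamma T,\sqrt{mT\gamma\, d(\gamma)}\}\big)$.
For every class that is closed under truncated maxima, this is the best possible bound that grows at least like $\sqrt T$, up to logarithmic factors. As an application we determine the minimax policy regret, again up to logarithmic factors, for Lipschitz OCO on every convex body in every norm, and for absolute-loss regression over every hypothesis class.
\end{abstract}

\section{Introduction}

In online learning a player makes a sequence of decisions, pays a loss for each of them, and is compared with the best fixed decision. When the loss depends only on the current decision, there is a general theory of how well she can do. Combinatorial dimensions of the problem give the optimal regret for classification and regression \cite{Lit88,BPS09,RST15}, and decide learnability for general bounded losses \cite{RST23}.

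Much less is known when the loss also depends on the previous $m$ decisions, and performance is measured by \emph{policy regret} \cite{ADT12}. The standard general method is blocking \cite{MOSW02,ADT12}, which turns regret $T^{1/2}$ into policy regret $T^{2/3}$. This loss is sometimes avoidable. The Shrinking Dartboard algorithm \cite{GVW10} keeps the rate $T^{1/2}$ for experts. Anava, Hazan and Mannor \cite{AHM13} extended it to OCO in $\mathbb{R}^n$, with no continuity assumption on the effect of past decisions, and at a price polynomial in $n$. That price was later reduced for the Euclidean norm \cite{SK21,AKST24}, and moving comparators have also been studied \cite{MI26}. A general minimax analysis of policy regret, through sequential complexity and stability terms, appears in \cite{BS20}. We know of no dimension that tells which problems keep the rate $T^{1/2}$, and what rate the others have.

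Our goal is to supply such a dimension. We work in the model of \cite{AHM13}: the adversary is oblivious, each loss function is revealed in full, and the dependence on past decisions is bounded but otherwise arbitrary. The decision set and the loss class are unrestricted. The dimension counts how often a randomized player can be proved wrong by a margin $\gamma$, in a game that has no memory and no noise.

\subsection{Summary of Results}

For a function $D:(0,1]\to[0,\infty]$ define
\begin{equation}\label{psi}
\Psi_D(T,m)=\sup_{0<\gamma\le1}\ \min\Big\{\gamma T,\ \sqrt{mT\gamma\,D(\gamma)}\Big\}.
\end{equation}

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Framework & Previous techniques & This work\\ \hline
Any class of bounded losses & blocking & $\Psi_d+T^{1/2}$\\ \hline
Lipschitz OCO, any body and norm & blocking, or $(nT)^{1/2}$ & $\Psi_{\fat}+T^{1/2}$\\ \hline
Lipschitz OCO, $\ell_1$ ball and norm & $\min\{T^{2/3},n^{1/2}T^{1/2}\}$ & $\min\{T^{2/3},n^{1/4}T^{1/2}\}$\\ \hline
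Regression, $\fat(\gamma)\asymp\gamma^{-p}$, $p\le1$ & $T^{(p+1)/(p+2)}$ & $T^{1/2}$\\ \hline
Regression, $\fat(\gamma)\asymp\gamma^{-p}$, $1<p<2$ & $T^{2/3}$ & $T^{p/(p+1)}$\\ \hline
\end{tabular}
\end{center}
\caption{Policy regret for constant $m$, without logarithmic factors. Here $d$ is the dimension of Section \ref{game} and $\fat$ is the sequential fat-shattering dimension. The middle column comes from \cite{ADT12,AHM13,AKST24}, or from running \cite{GVW10} on a cover. The lower bounds that accompany the last column are in Theorems \ref{lower} and \ref{appl}.}
\end{table}

Our first result is an algorithm with policy regret $\tilde\cO(\Psi_d+\sqrt{mT})$ for every loss class (Theorem \ref{upper}). Our second is a converse for every class that is closed under truncated maxima (Theorem \ref{lower}). For such a class, \emph{if $d(\gamma)$ grows like $\gamma^{-p}$ with $p\ge1$, then the optimal policy regret grows like $T^{p/(p+1)}$, and the exponent $1/2$ is attainable exactly when $p\le 1$.} For OCO and regression we express the answer through the sequential fat-shattering dimension, with matching bounds at every horizon (Theorem \ref{appl}). The results are information-theoretic: the algorithm is explicit, but it is not computationally efficient.

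\section{Preliminaries and Model}

As in \cite{AHM13}, $g_t$ denotes a memoryless loss and $f_t$ a loss with memory. We write $\TV$ for total variation distance and $u_+=\max\{u,0\}$. Logarithms are natural unless marked otherwise. Throughout, $m\ge1$ and $T\ge4$.

\subsection{The Framework of Online Learning with Memory}

A problem consists of a decision set $\cK$, a nonempty set of comparators $\cH\subseteq\cK$, and a class $\cG$ of functions from $\cK$ to $[0,1]$. The adversary fixes in advance functions $f_t:\cK^{m+1}\to[0,1]$ such that $g_t(x)=f_t(x,\ldots,x)$ belongs to $\cG$. In round $t$ the player chooses $x_t\in\cK$, possibly at random,\footnote{Distributions may be taken to be discrete. They may also be arbitrary, for a $\sigma$-algebra that makes the losses and the diagonal of $\cK^2$ measurable. The same convention must be used in Section \ref{game}.} and then observes $f_t$. Her policy regret is
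\[
R_{T,m}=\sum_{t=1}^T f_t(x_{t-m},\ldots,x_t)-\inf_{x\in\cH}\sum_{t=1}^T g_t(x),
\]
where $x_t=x_1$ for $t\le0$. The \emph{minimax policy regret} $V_{T,m}$ is the infimum over players of the supremum of $\E[R_{T,m}]$ over loss sequences.

\subsection{The Elimination Game}\label{game}

A \emph{constraint} is a pair $(g,\tau)\in\cG\times[0,\infty)$. A point $x$ \emph{satisfies} it if $g(x)\le\tau$, and \emph{$\gamma$-violates} it if $g(x)>\tau+\gamma$.

The elimination game at scale $\gamma$ proceeds in phases. In each phase the player announces a distribution $p$ on $\cK$. The adversary must answer with a finite list of constraints such that:
\begin{enumerate}
\item with probability at least $1/2$, a point drawn from $p$ $\gamma$-violates some constraint in the list;
\item some point of $\cH$ satisfies all constraints given so far.
\end{enumerate}
The \emph{elimination dimension} $d(\gamma)$ is the least $d$ for which some strategy of the player allows at most $d$ answers. It is infinite if there is no such $d$.

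When the player announces point masses, this is Littlestone's mistake-bound model \cite{Lit88} with a margin. Thresholds on the loss of the comparator were used in a related game in \cite{RST23}, where the margin applies to the expected loss. For $N$ experts and $\gamma<1$, halving gives $d(\gamma)=\lfloor\log_2N\rfloor$. Thus \eqref{psi} reproduces the known rate $\sqrt{mT\log N}$ \cite{GVW10,AT18}.

\section{Policy Regret for Arbitrary Loss Classes}\label{sec:upper}

This section describes the algorithm and its guarantee. The proofs are in Appendix \ref{app:upper}.

Fix an integer $K\ge1$, let $\gamma_k=2^{-k}$, and let $\kappa$ satisfy
\begin{equation}\label{kappa}
\max_{1\le k\le K}\gamma_k\big(d(\gamma_k)+1\big)\ \le\ \kappa\ \le\ \gamma_K^2T.
\end{equation}
At each scale $\gamma_k$ fix an optimal elimination strategy, and extend it arbitrarily to illegal histories. An \emph{advice} at scale $\gamma=\gamma_k$ is a partial function $a$ from $\{1,\ldots,T\}$ to $\{0,\gamma,2\gamma,\ldots,1\}$. We write $|a|$ for the size of its domain.

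\begin{algorithm}[H]
\caption{Follower}\label{alg:f}
\begin{algorithmic}[1]
\STATE Input: scale $\gamma$, advice $a$, margins $\{\sigma_t\}$, reference values $\{r_t\}$ revealed online.
\STATE Let $p$ be the first distribution of the elimination strategy. Set $A=\cK$ and start an empty list.
\FOR{$t=1,2,\ldots$}
\STATE Output $q_t=p(\,\cdot\mid A)$, then observe $g_t$ and $r_t$.
\STATE Set $\tau_t=a(t)$ if $a(t)$ is defined, and $\tau_t=r_t+\sigma_t$ otherwise.
\STATE Append $(g_t,\tau_t)$ to the list, and remove from $A$ all points that $\gamma$-violate it.
\STATE If $p(A)\le1/2$, give the list to the strategy, obtain the next $p$, and reset $A$ and the list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We arrange followers in a finite tree of depth $K$. Let $L_k=\lceil\gamma_kT/\kappa\rceil$, and draw independent margins $\sigma_{k,t}$ uniformly from $\{\gamma_k,2\gamma_k,\ldots,L_k\gamma_k\}$. Each node $v$ outputs distributions $q_t^v$, and we set $r_t(v)=\E_{x\sim q_t^v}[g_t(x)]$. The root always outputs the same point mass. A node $v$ of depth $k-1$ has the following children:
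\begin{itemize}
\item a \emph{copy}, which outputs $q_t^v$ and has weight $\pi=1/2$;
\item for each advice $a$ at scale $\gamma_k$, the follower with advice $a$, margins $\sigma_{k,t}$ and reference values $r_t(v)$, which has weight $\pi=\frac14(2T^2)^{-|a|}$.
\end{itemize}
By \eqref{kappa} we have $1/\gamma_k+1\le\sqrt{2T}+1\le T$, so at most $T^{2j}$ advices have size $j$. Hence the weights of the children of a node sum to at most $1$.

Set $\ell_t(v)=r_t(v)$ at internal nodes, and $\ell_t(u)=r_t(u)+m\,\TV(q^u_t,q^u_{t+1})$ at leaves. Write $u_0,\ldots,u_K=u$ for the path from the root to a leaf $u$. With $\theta_k=2^{k-K}$ and $\eta_k=\theta_k/(12m)$, define
\[
\hat\ell_t(u)=\ell_t(u)+\sum_{k=1}^K\theta_k\big|\ell_t(u_k)-\ell_t(u_{k-1})\big|,\qquad \Phi_t(u)=\sum_{s<t}\hat\ell_s(u).
\]
For a node $v$ of depth $k-1$ with children $w$, define
\begin{equation}\label{pot}
\Phi_t(v)=-\frac1{\eta_k}\log\sum_w\pi(w)e^{-\eta_k\Phi_t(w)},\qquad P_t(w\mid v)=\pi(w)e^{-\eta_k(\Phi_t(w)-\Phi_t(v))}.
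\end{equation}
These conditional probabilities define a distribution $P_t$ on the leaves. Let $\mu_t=\sum_uP_t(u)q_t^u$.

\begin{algorithm}[H]
\caption{Chained Dartboard}\label{alg:c}
\begin{algorithmic}[1]
\STATE Input: $K$ and $\kappa$ satisfying \eqref{kappa}.
\STATE Draw the margins, build the tree, and draw $x_1\sim\mu_1$.
\FOR{$t=1$ to $T$}
\STATE Play $x_t$, observe $g_t$, and advance all nodes.
\STATE Compute $P_{t+1}$ and $\mu_{t+1}$ from \eqref{pot}.
\STATE Draw $x_{t+1}$ given $x_t$ from a maximal coupling of $\mu_t$ and $\mu_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Informally, a follower that is told the losses of the comparator does almost as well as the comparator, and rarely moves. Telling it all $T$ losses would require too many experts. Instead, it guesses them from the losses of its parent, padded by a random margin, and the advice only corrects the guesses that are far off. Because the margins are random, a decision is eliminated with probability proportional to its excess loss. This bounds both the excess loss and the amount of advice.

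Several ingredients are known. Building experts from a mistake-bounded learner is due to \cite{BPS09}, and was extended in \cite{RST15,RST23}. Nested exponential weights on trees appear in \cite{CGGG17,CL19}, corrected losses in \cite{SL14}, and the coupling of consecutive decisions in \cite{GVW10,AHM13}. We add the random margins, and a chaining argument that pays for switches while using only one-sided approximation on average.

\begin{theorem}\label{upper}
For every problem $(\cK,\cH,\cG)$, and all $K,\kappa$ satisfying \eqref{kappa}, Algorithm \ref{alg:c} guarantees
\[
\E[R_{T,m}]\le K\Big(77\gamma_KT+\frac{1600\,m\kappa\log T}{\gamma_K}\Big).
\]
Tuning $K$ and $\kappa$ yields $V_{T,m}=\cO\big((\Psi_d(T,m)+\sqrt{mT})\log^{3/2}T\big)$, with an absolute constant.
\end{theorem}

\section{Policy Regret for Max-Closed Loss Classes}\label{sec:lower}

Call $\cG$ \emph{max-closed} if $\max_i(g_i-\tau_i)_+\in\cG$ for every finite nonempty list of constraints $(g_i,\tau_i)$. The $[0,1]$-valued functions that are convex, quasi-convex, geodesically convex, monotone, or Lipschitz in a given metric each form a max-closed class. So does any intersection of these classes.

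Let
\[
V^*_{T,m}=\max_{1\le t\le T}\sqrt{T/t}\;V_{t,m}.
\]
This is the smallest upper bound on $V_{T,m}$ whose ratio to $\sqrt T$ is nondecreasing in $T$. The following statements are proved in Appendix \ref{app:lower}.

\begin{theorem}\label{lower}
Let $\cG$ be max-closed. For all $\gamma\in(0,1]$ and all integers $b\ge1$ and $1\le N\le d(\gamma)$,
\begin{equation}\label{block}
V_{Nb,m}\ge\frac N2\min\{m,\gamma b\}.
\end{equation}
Consequently,
\[
\tfrac16\Psi_d(T,m)\ \le\ V^*_{T,m}\ \le\ \cO\big((\Psi_d(T,m)+\sqrt{mT})\log^{3/2}T\big).
\]
\end{theorem}

\begin{corollary}\label{expo}
Let $\cG$ be max-closed, and put
\[
\alpha=\limsup_{T\to\infty}\frac{\log(1+V_{T,1})}{\log T},\qquad p=\limsup_{\gamma\to0}\frac{\log(1+d(\gamma))}{\log(1/\gamma)}.
\]
Then $\max\{\alpha,\frac12\}=\max\{\frac p{p+1},\frac12\}$, where $\frac{p}{p+1}=1$ if $p=\infty$.
\end{corollary}

The proof of \eqref{block} uses only sequences on which some comparator has zero loss, and in which memory only penalizes switches. For rates of $\sqrt T$ and above, these simple sequences are therefore the hardest ones. The theorem does not distinguish between rates below $\sqrt T$.

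Some closure assumption is needed. If $\cG$ consists of the indicators of the points of an $N$-point set, then $d(\gamma)=\lfloor\log_2N\rfloor$ for $\gamma<1$. Yet a single uniformly random decision has expected regret at most $T/N$.

\section{Application to Convex Optimization and Regression}\label{sec:appl}

We consider two problems whose decisions can be viewed as functions $x:Z\to[0,1]$.
\begin{description}
\item[Regression.] Here $\cK=[0,1]^Z$, the class $\cH$ is arbitrary, and $\cG$ consists of the losses $x\mapsto|x(z)-y|$ with $z\in Z$ and $y\in[0,1]$. Memory models the effect of replacing the deployed predictor.
\item[OCO.] Here $\cK=\cH\subset\mathbb{R}^n$ is compact and convex, with diameter at most $1$ in an arbitrary norm. The class $\cG$ consists of all convex $1$-Lipschitz functions from $\cK$ to $[0,1]$. We let $Z$ be the dual unit ball and $x(z)=\langle z,x\rangle-\min_{x'\in\cK}\langle z,x'\rangle$. Then $\cG$ contains the losses $|x(z)-y|$. Only $g_t$ is assumed to be Lipschitz, and $f_t$ need not be.
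\end{description}

The sequential fat-shattering dimension $\fat(\gamma)$ \cite{RST15} is the largest depth of a complete binary tree, with internal nodes labeled by pairs $(z,s)\in Z\times\mathbb{R}$, that has the following property. For every root-to-leaf path, some $h\in\cH$ has $h(z)\ge s+\gamma$ wherever the path turns right, and $h(z)\le s-\gamma$ wherever it turns left. The results below are proved in Appendix \ref{app:appl}.

\begin{theorem}\label{appl}
There are absolute constants $c,C>0$ such that, in both problems and for all $T$ and $m$,
\[
\frac{c\,\Psi_{\fat}(T,m)}{\sqrt{\log T}}-C\ \le\ V_{T,m}\ \le\ C\big(\Psi_{\fat}(T,m)+\sqrt{mT}\big)\log^{5/2}T.
\]
\end{theorem}

\begin{corollary}\label{norms}
Consider OCO on the ball of radius $1/2$ of any norm on $\mathbb{R}^n$, with $T\ge m$. Then
\[
V_{T,m}=\tilde\Omega\big(\min\{m^{1/3}T^{2/3},\ n^{1/4}\sqrt{mT}\}\big).
\]
If memoryless linear losses of dual norm at most $1$ admit regret $\sqrt{Qt}$ for every horizon $t$, then
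\[
V_{T,m}=\tilde\cO\big(\min\{(Qm)^{1/3}T^{2/3},\ (Qn)^{1/4}\sqrt{mT}\}\big).
\]
\end{corollary}

Thus all norms in which memoryless regret is $\sqrt T$ up to logarithms have the same policy regret up to logarithms. They include $\ell_p$ for $1\le p\le2$ and the nuclear norm, where $Q=\cO(\log 2n)$ \cite{KST12}. For the Euclidean norm, the upper bound already follows from \cite{ADT12,AKST24}.

\begin{corollary}\label{regr}
Consider regression with $\fat(\gamma)=\Theta(\gamma^{-p})$ as $\gamma\to0$, and $T\ge m$. Then $V_{T,m}=\tilde\Theta(\sqrt{mT})$ if $p\le1$, and $V_{T,m}=\tilde\Theta(m^{1/(p+1)}T^{p/(p+1)})$ if $p\ge1$.
\end{corollary}

Without memory the regret remains $\tilde\Theta(\sqrt T)$ up to $p=2$ \cite{RST15}. Memory moves this threshold to $p=1$, and every exponent between $1/2$ and $2/3$ occurs between the two thresholds.

\appendix

\section{Complete Analysis for Section \ref{sec:upper}}\label{app:upper}

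We first show that the algorithm competes with every leaf. We then analyze a single follower, and finally exhibit a leaf that competes with a given comparator. Two immediate properties of \eqref{psi} are used here and later:
\begin{equation}\label{props}
\gamma T>\Psi_D\ \Longrightarrow\ \gamma D(\gamma)\le\frac{\Psi_D^2}{mT},\qquad\qquad\Psi_D=\Psi_{\min\{D,T\}}.
\end{equation}

\subsection{Competing with a Leaf}

\begin{lemma}\label{chain}
For every realization of the margins and every leaf $u$,
\[
\sum_{t=1}^T\Big(\E_{\mu_t}[g_t]+m\,\TV(\mu_t,\mu_{t+1})\Big)\le\sum_{t=1}^T\hat\ell_t(u)+\sum_{k=1}^K\frac1{\eta_k}\log\frac1{\pi(u_k)}.
\]
\end{lemma}

\begin{proof}
Fix $t$. For $s\in[0,1]$, define $\Phi^s$ and $P^s$ by \eqref{pot} from the leaf values $\Phi_t+s\hat\ell_t$. Let $U\sim P^s$ be a random leaf, and put
\[
\delta_k=|\ell_t(U_k)-\ell_t(U_{k-1})|,\qquad M_k=\E[\hat\ell_t(U)\mid U_k].
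\]
Differentiating \eqref{pot} from the leaves upwards gives $\frac{d}{ds}\Phi^s(U_k)=M_k$. Hence $\frac d{ds}\log P^s(U)=-\sum_k\eta_k(M_k-M_{k-1})$.

The variable $\rho=\ell_t(U_{k-1})+\sum_{j<k}\theta_j\delta_j$ is a function of $U_{k-1}$. Since $\theta_j\le1$, it satisfies $|\hat\ell_t(U)-\rho|\le2\sum_{j\ge k}\delta_j$. By Jensen's inequality,
\[
\E|M_k-M_{k-1}|\le\E|M_k-\rho|+\E|M_{k-1}-\rho|\le4\sum_{j\ge k}\E[\delta_j].
\]
Using $\sum_{k\le j}\eta_k\le2\eta_j$, we obtain
\[
\Big\|\frac{dP^s}{ds}\Big\|_1\le8\sum_j\eta_j\E[\delta_j]=\frac2{3m}\sum_j\theta_j\E[\delta_j].
\]
Let $B=\int_0^1\sum_j\theta_j\E_{P^s}[\delta_j]\,ds$. Then $\TV(P_t,P^s)\le B/(3m)$ for all $s$. The leaf losses $\ell_t$ lie in $[0,2m]$, so at the root $o$,
\[
\Phi_{t+1}(o)-\Phi_t(o)=\int_0^1\E_{P^s}[\ell_t]\,ds+B\ \ge\ \E_{P_t}[\ell_t]+\frac B3\ \ge\ \E_{P_t}[\ell_t]+m\,\TV(P_t,P_{t+1}).
\]
The right-hand side is at least $\E_{\mu_t}[g_t]+m\,\TV(\mu_t,\mu_{t+1})$, because
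\[
\TV(\mu_t,\mu_{t+1})\le\E_{U\sim P_t}\big[\TV(q^U_t,q^U_{t+1})\big]+\TV(P_t,P_{t+1}).
\]
Now sum over $t$. The weights of siblings sum to at most $1$, so $\Phi_1(o)\ge0$. Keeping one term of each sum in \eqref{pot} gives $\Phi_{T+1}(u_{k-1})\le\Phi_{T+1}(u_k)+\eta_k^{-1}\log(1/\pi(u_k))$, which completes the proof.
\end{proof}

\subsection{Analysis of a Follower}

Fix $x^*\in\cH$ and let $y_t=g_t(x^*)$. Given reference values $r_t$ and margins $\sigma_t$ at scale $\gamma$, the \emph{truthful advice} is defined exactly at the rounds with $|y_t-r_t|>\sigma_t$. At these rounds it equals $a(t)=\gamma\lceil y_t/\gamma\rceil$.

\begin{lemma}\label{follow}
Let $\gamma=\gamma_k$ and $\sigma_t=\sigma_{k,t}$, and fix any reference values $r_t\in[0,1]$. The follower with truthful advice $a$ satisfies
\[
\sum_{t=1}^T\TV(q_t,q_{t+1})\le\frac{2\kappa}\gamma,\qquad
\E\sum_{t=1}^T\big(\E_{q_t}[g_t]-y_t\big)_+\le11\gamma T,\qquad
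\E|a|\le\frac{\kappa}{\gamma^2T}\sum_{t=1}^T|r_t-y_t|,
\]
where the outer expectations are over the margins.
\end{lemma}

\begin{proof}
Write $L=L_k$. By \eqref{kappa} we have $L\gamma\ge\gamma^2T/\kappa\ge1$ and $L\le2\gamma T/\kappa$. The third claim follows from $\Pr(\sigma_t<|y_t-r_t|)\le|y_t-r_t|/(L\gamma)$.

Whether or not $a(t)$ is defined, $y_t\le\tau_t\le y_t+2\sigma_t$. In particular, $x^*$ satisfies every constraint, and every list given to the strategy is a legal answer. So at most $d(\gamma)+1\le\kappa/\gamma$ phases are started.

Let $\varepsilon_t$ be the $q_t$-probability of $\gamma$-violating $(g_t,\tau_t)$. In a round that does not end a phase, $\TV(q_t,q_{t+1})=\varepsilon_t$, and this is at most twice the $p$-mass removed from $A$. Within one phase such rounds remove mass less than $1/2$ in total. The round that ends the phase contributes at most $1$ to each quantity. Thus both $\sum_t\TV(q_t,q_{t+1})$ and $\sum_t\varepsilon_t$ are at most $2\kappa/\gamma$.

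Finally, $q_t$ is determined by $\sigma_1,\ldots,\sigma_{t-1}$. A point $x$ with $g_t(x)-y_t=w\le 1$ $\gamma$-violates $(g_t,\tau_t)$ whenever $2\sigma_t+\gamma<w$. Since $L\gamma\ge1$, this event has probability at least $(w-3\gamma)_+/(2L\gamma)$. Therefore
\[
\E\sum_t\E_{q_t}\big[(g_t-y_t)_+\big]\le3\gamma T+2L\gamma\,\E\sum_t\varepsilon_t\le3\gamma T+4L\kappa\le11\gamma T,
\]
and the second claim follows by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
A switch between consecutive rounds affects at most $m$ of the windows $(x_{t-m},\ldots,x_t)$. On every unaffected window, $f_t$ equals $g_t(x_t)$. Given the margins, the expected loss of the player is therefore at most the left-hand side of Lemma \ref{chain}. That lemma holds for all leaves, so we may choose a leaf that depends on the margins.

Let $v_0$ be the root. For $k=1,\ldots,K$, let $v_k$ be the child of $v_{k-1}$ with truthful advice $a_k$. Put
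\[
X_k=\sum_t\big(r_t(v_k)-y_t\big)_+,\qquad Y_k=\sum_t\big(y_t-r_t(v_k)\big),
\]
so that $\sum_t|r_t(v_k)-y_t|=2X_k+Y_k$. The values $r_t(v_{k-1})$ depend only on the margins of levels below $k$. Conditioning on those margins, Lemma \ref{follow} gives $\E[X_k]\le11\gamma_kT$. This also holds trivially for $k=0$.

Let $J$ be the first $k\ge0$ with $Y_k\ge0$, and let $J=K$ if there is none. Let $u$ be the leaf reached by following $v_0,\ldots,v_J$ and then taking copies.

\emph{The loss of $u$.} The switching term $m\,\TV(q^u_t,q^u_{t+1})$ enters $\hat\ell_t(u)$ at most twice, and Lemma \ref{follow} bounds its sum over $t$ by $2m\kappa/\gamma_K$. Since $Y_k<0$ for $k<J$ and $\theta_J\le1$, the triangle inequality gives
\[
\sum_t\big(\hat\ell_t(u)-y_t\big)\le-Y_J+(Y_J)_++2\sum_{k=1}^K\theta_k(X_k+X_{k-1})+\frac{4m\kappa}{\gamma_K}.
\]
The quantity $-Y_J+(Y_J)_+$ vanishes unless $J=K$, and it is always at most $X_K$. As $\theta_k\gamma_k=\gamma_K$, the expectation of the right-hand side is at most $(11+66K)\gamma_KT+4m\kappa/\gamma_K$.

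\emph{The weight of $u$.} The event $k\le J$ is determined by the margins of levels below $k$. On this event $\sum_t|r_t(v_{k-1})-y_t|\le2X_{k-1}$. By Lemma \ref{follow},
\[
\E\big[\mathbf 1_{\{k\le J\}}|a_k|\big]\le\frac{\kappa}{\gamma_k^2T}\cdot22\gamma_{k-1}T=\frac{44\kappa}{\gamma_k}.
\]
Also $\log(1/\pi(u_k))\le(1+3\cdot\mathbf 1_{\{k\le J\}}|a_k|)\log T$ and $\kappa/\gamma_k\ge1$. Hence
\[
\E\sum_{k=1}^K\frac1{\eta_k}\log\frac1{\pi(u_k)}\le\sum_{k=1}^K\frac{12m}{\theta_k}\cdot\frac{133\kappa\log T}{\gamma_k}=\frac{1596\,Km\kappa\log T}{\gamma_K}.
\]
Adding the two estimates proves the first claim, since $x^*\in\cH$ was arbitrary.

\emph{Tuning.} Let $\Lambda=\Psi_d+\sqrt{mT}$. If $\Lambda\sqrt{\log T}\ge T/2$, the trivial bound $V_{T,m}\le T$ suffices. Otherwise choose $K\ge1$ with $\Lambda\sqrt{\log T}<\gamma_KT\le2\Lambda\sqrt{\log T}$, and let $\kappa=\Lambda^2/(mT)$. By \eqref{props}, for all $k\le K$,
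\[
\gamma_k(d(\gamma_k)+1)\le\frac{\Psi_d^2}{mT}+1\le\kappa\le\gamma_K^2T,
\]
so \eqref{kappa} holds. Moreover $\gamma_K\ge T^{-1/2}$, so $K\le\log T$. The bound becomes $\cO(\Lambda\log^{3/2}T)$.
\end{proof}

\section{Complete Analysis for Section \ref{sec:lower}}\label{app:lower}

For $g\in\cG$, let $f^g(x_0,\ldots,x_m)$ equal $g(x_m)$ if $x_0=\cdots=x_m$, and $1$ otherwise.

\begin{lemma}\label{stuck}
Suppose $f^g$ is the loss in $b$ consecutive rounds, and the player chooses $x$ in the first of them. Then her total loss in these rounds is at least $\min\{m,b\,g(x)\}$.
\end{lemma}

\begin{proof}
Until she leaves $x$, each round costs $g(x)$ or $1$. The round in which she leaves $x$ and the next $m-1$ rounds cost $1$ each, as far as they lie in the block. So either $m$ rounds cost $1$, or all $b$ rounds cost at least $g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix a player for horizon $Nb$. We turn her into an elimination strategy. To the $j$th answer of the adversary associate the function $h_j=\max(g-\tau)_+\in\cG$, where the maximum is over the constraints in that answer. After $i<N$ answers, announce the law of $x_{ib+1}$ when the first $i$ blocks of $b$ rounds have the losses $f^{h_1},\ldots,f^{h_i}$.

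Since $d(\gamma)\ge N$, the adversary has $N$ successive legal answers against this strategy. They define a deterministic loss sequence on which some comparator has zero loss. In block $j$, the first decision $x$ satisfies $h_j(x)>\gamma$ with probability at least $1/2$. Lemma \ref{stuck} now gives \eqref{block}.

Next fix $\gamma$ with $d(\gamma)\ge1$. If $\gamma T\le m$, then $N=1$ and $b=T$ give $V_{T,m}\ge\gamma T/2$. Otherwise take $b=\lceil m/\gamma\rceil\le\min\{T,2m/\gamma\}$ and $N=\min\{d(\gamma),\lfloor T/b\rfloor\}$. Using $\lfloor T/b\rfloor\ge T/(2b)$,
\[
V^*_{T,m}\ge\sqrt{\frac T{Nb}}\cdot\frac{Nm}2\ge\min\Big\{\frac{\sqrt{mT\gamma\,d(\gamma)}}{2\sqrt2},\ \frac{\gamma T}{4\sqrt2}\Big\}.
\]
Thus $V^*_{T,m}\ge\Psi_d/6$. The upper bound follows from Theorem \ref{upper}, because $\Psi_d(t,m)/\sqrt t$ is nondecreasing in $t$, and horizons $t<4$ contribute at most $2\sqrt T$.
\end{proof}

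\begin{proof}[Proof of Corollary \ref{expo}]
If $p'>\max\{p,1\}$, then $d(\gamma)=\cO(\gamma^{-p'})$ and $\Psi_d(T,1)=\cO(T^{p'/(p'+1)})$. Theorem \ref{upper} gives $\alpha\le p'/(p'+1)$.

Conversely, let $\alpha<\alpha'<1$. Applying \eqref{block} with $b=\lceil1/\gamma\rceil$ shows that every integer $1\le N\le d(\gamma)$ satisfies $N=\cO((N/\gamma)^{\alpha'})$. Hence $d(\gamma)=\cO(\gamma^{-\alpha'/(1-\alpha')})$, that is, $p/(p+1)\le\alpha'$.
\end{proof}

\section{Complete Analysis for Section \ref{sec:appl}}\label{app:appl}

We pass through an auxiliary dimension $e(\gamma)$. We compare it with $\fat$, show that it forces policy regret, and then bound the elimination dimension.

\subsection{Background}

Let $\bar h(z)$ be $h(z)$ rounded down to a multiple of $1/T$. Consider complete binary trees whose internal nodes are labeled $(z,y_-,y_+)$ with $y_+-y_-\ge\gamma$. Let $e(\gamma)$ be the largest depth of such a tree in which every path has a witness $h\in\cH$, meaning that $\bar h(z)=y_+$ at right turns and $\bar h(z)=y_-$ at left turns. This is the Littlestone dimension with tolerance of \cite{JKT20}. Both $e$ and $\fat$ apply to subsets of $\cH$ as well, and equal $-1$ on the empty set.

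An \emph{expert} is a rule that predicts a value for the query $z_i$ from $z_1,\ldots,z_i$ alone. The next lemma is the covering argument of \cite{BPS09,RST15}.

\begin{lemma}\label{cover}
For $\gamma\ge1/T$ there is a set of at most $T^{3e(\gamma)}$ experts with the following property. For every $h\in\cH$ and every sequence of at most $2T$ queries, some expert predicts all values $h(z_i)$ with error less than $2\gamma$.
\end{lemma}

\begin{proof}
Maintain a set $W$, initially $\cH$. On query $z$, predict a label $y$ that maximizes the dimension $e(\gamma)$ of $\{h'\in W:\bar h'(z)=y\}$. If $|\bar h(z)-y|\ge\gamma$, restrict $W$ to the functions with label $\bar h(z)$. Each restriction lowers the dimension, since otherwise the two labels would yield a deeper tree for $W$. So the predictions are determined by the queries and by at most $e(\gamma)$ pairs of a time and a label. There are at most $(1+2T(T+1))^{e(\gamma)}\le T^{3e(\gamma)}$ choices of these pairs.
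\end{proof}

Take a tree witnessing $\fat(2\gamma)\ge D$, with $D\le T$. Distinct paths need distinct experts in Lemma \ref{cover}, so $\min\{\fat(2\gamma),T\}\le3e(\gamma)\log_2T$ for $\gamma\ge1/T$. In the other direction, the definitions give $e(\gamma)\le\fat(\gamma/4)$ for $\gamma\ge2/T$. Scales below $2/T$ contribute at most $2$ to \eqref{psi}. With \eqref{props}, we conclude that
\begin{equation}\label{compare}
\Psi_{\fat}\le\cO\big(\sqrt{\log T}\big)\,\Psi_e+2,\qquad\Psi_e\le4\Psi_{\fat}+2.
\end{equation}

\subsection{A Lower Bound at Every Horizon}

We use random blocks, as in the lower bounds for experts \cite{GVW10,AT18}, at each node of a tree.

\begin{lemma}\label{elower}
In both problems, $V_{T,m}\ge\Psi_e/12-1$.
\end{lemma}

\begin{proof}
Fix $\gamma$ with $N=\min\{e(\gamma),T\}\ge1$, take a tree of depth $N$ as in the definition of $e(\gamma)$, and let $T_0=\lfloor T/N\rfloor$. The adversary walks down the tree, independently of the player.

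At a node $(z,y_-,y_+)$ put $\Delta=y_+-y_-\in[\gamma,1]$, $b=\min\{T_0,\lfloor m/\Delta\rfloor\}$ and $M=\lfloor T_0/b\rfloor$. The adversary draws $M$ independent uniform signs $\xi_i$. For each of them it plays $f^g$ for $b$ rounds, with $g(x)=|x(z)-y_{\xi_i}|$. It then moves to the child given by the majority sign, breaking ties arbitrarily.

The first decision of a block is independent of its sign, and its two possible losses sum to at least $\Delta$. Since $b\Delta\le m$, Lemma \ref{stuck} shows that the expected loss of the player in the block is at least $b\Delta/2$. The witness of the final path loses at most $b\Delta(M-|\sum_i\xi_i|)/2$ at this node, plus $1/T$ per round for rounding.

By Khintchine's inequality, $\E|\sum_i\xi_i|\ge\sqrt{M/2}$. Also $M\ge T_0/(2b)$ and $b\ge\min\{T_0,m/(2\Delta)\}$. Apart from rounding, the expected regret at the node is therefore at least
\[
\tfrac14\Delta\sqrt{bT_0}\ \ge\ \tfrac16\min\big\{\gamma T_0,\sqrt{m\gamma T_0}\big\}.
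\]
Fill the unused rounds with memoryless absolute losses that have fresh uniform labels in $\{0,1\}$. In these rounds both the player and the witness have expected loss $1/2$. Summing over the $N$ nodes and using $T_0\ge T/(2N)$ gives expected regret at least $\frac1{12}\min\{\gamma T,\sqrt{mT\gamma N}\}-1$. The lemma follows from \eqref{props}.
\end{proof}

\subsection{Bounding the Elimination Dimension}

\begin{lemma}\label{dreg}
In regression, $d(2\gamma)\le\fat(\gamma)$. Hence $\Psi_d\le2\Psi_{\fat}$.
\end{lemma}

\begin{proof}
Let $W\subseteq\cH$ consist of the functions that satisfy all constraints so far. Announce the point $x$ for which $x(z)$ is the infimum of those $s$ such that $\{h\in W:h(z)\le s\}$ has the same $\fat(\gamma)$ as $W$.

Suppose an answer contains a constraint with $|x(z)-y|>\tau+2\gamma$. If $x(z)>y$, the constraint forces $h(z)\le y+\tau<x(z)$, so the dimension drops. Otherwise it forces $h(z)\ge y-\tau$, while $\{h\in W:h(z)\le y-\tau-2\gamma\}$ has full dimension. The dimension drops again, or else $W$ would have a deeper tree with root $(z,y-\tau-\gamma)$.
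\end{proof}

In OCO the announced point must lie in $\cK$, so its values cannot be chosen separately for each $z$. The next lemma is closely related to the proper learning theorem of \cite{DG22}. We give a direct proof by symmetrization.

\begin{lemma}\label{doco}
In OCO, for $16/T\le\gamma\le1$,
\[
\gamma\min\{d(\gamma),T\}\le4\sum_\beta\beta\big(3e(\beta/4)\log_2T+2\big),
\]
where $\beta$ ranges over the powers of two in $(\gamma/4,1)$. Hence $\Psi_d=\cO\big((\Psi_e+\sqrt{mT})\log T\big)$.
\end{lemma}

\begin{proof}
Let $D=\min\{d(\gamma),T\}$, and assume $D\ge1$. Call a set $W\subseteq\cK$ \emph{$0$-hard} if it is nonempty. Call it \emph{$(j+1)$-hard} if for every $x\in\cK$ there is a \emph{cut} $(z,\tau)\in Z\times\mathbb{R}$ such that $x(z)>\tau+\gamma$ and $\{h\in W:h(z)\le\tau\}$ is $j$-hard.

\emph{Step 1: $\cK$ is $D$-hard.} Suppose $x$ $\gamma$-violates a constraint $(g,\tau_0)$. Extend $g$ to a convex $1$-Lipschitz function on $\mathbb{R}^n$, and let $z\in Z$ be a subgradient at $x$. Every $h$ that satisfies the constraint has $h(z)\le\tau:=x(z)-g(x)+\tau_0$, and $x(z)>\tau+\gamma$.

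Consequently, if $W$ is not $(j+1)$-hard, the player can announce a point for which every answer yields a cut that leaves a set which is not $j$-hard. If $\cK$ were not $D$-hard, then $D$ answers would leave the empty set. This would give $d(\gamma)<D$, a contradiction.

\emph{Step 2: random cuts.} Let $W$ be $(j+1)$-hard. By compactness, finitely many of the cuts in the definition suffice for all $x\in\cK$. By the minimax theorem, some distribution $\nu$ on these cuts has $\E_\nu[x(z)-\tau]\ge\gamma$ for all $x\in\cK$. Each of these cuts leaves a nonempty set, so $\tau\ge0$ and $x(z)-\tau\le1$.

Starting from $W=\cK$, repeat the following $D$ times. Draw two independent cuts from the current $\nu$, toss a fair coin to keep one of them, and restrict $W$ by the kept cut. Choose $x^*$ in the final set as a function of the kept cuts. Given all kept cuts, the $i$th discarded cut $(z_i',\tau_i')$ still has the law $\nu$ of step $i$. Therefore
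\[
\E\sum_{i=1}^D\big(x^*(z_i')-\tau_i'\big)\ge\gamma D.
\]
Let $N_\beta$ count the indices with $x^*(z_i')-\tau_i'>\beta$. Every $w\le1$ satisfies $w\le\gamma/2+\sum_\beta2\beta\,\mathbf 1_{\{w>\beta\}}$. Hence $\gamma D\le4\sum_\beta\beta\,\E[N_\beta]$.

\emph{Step 3: counting.} Apply Lemma \ref{cover} at scale $\beta/4$ to the $2D$ queries, in the order drawn. Say that an expert \emph{marks} a cut $(z,\tau)$ if its prediction for $z$ exceeds $\tau+\beta/2$. The expert that tracks $x^*$ marks no kept cut, and marks at least $N_\beta$ discarded cuts.

For a fixed expert, the marks on a pair are determined before its coin is tossed. So the probability that it marks at least $j$ discarded cuts and no kept cut is at most $2^{-j}$. A union bound gives $\Pr(N_\beta\ge j)\le T^{3e(\beta/4)}2^{-j}$, and thus $\E[N_\beta]\le3e(\beta/4)\log_2T+2$. This proves the first claim.

For the second claim let $\Lambda=\Psi_e+\sqrt{mT}$. Scales with $\gamma T\le16\Lambda$ contribute at most $16\Lambda$ to $\Psi_d$. For any other scale, every $\beta$ in the sum has $\beta T/4>\Psi_e$, so \eqref{props} gives $\beta\,e(\beta/4)\le4\Lambda^2/(mT)$. The sum has $\cO(\log T)$ terms. Hence $mT\gamma\min\{d(\gamma),T\}=\cO(\Lambda^2\log^2T)$, as required.
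\end{proof}

\subsection{Proofs of the Statements of Section \ref{sec:appl}}

\begin{proof}[Proof of Theorem \ref{appl}]
The lower bound follows from Lemma \ref{elower} and \eqref{compare}. The upper bound follows from Theorem \ref{upper}, together with Lemma \ref{dreg} for regression, and with Lemma \ref{doco} and \eqref{compare} for OCO.
\end{proof}

\begin{proof}[Proof of Corollary \ref{norms}]
The proportional Dvoretzky--Rogers theorem \cite{BS88} states the following, for an absolute constant $C_0\ge 1$. Every $n$-dimensional normed space contains $k\ge n/2$ vectors $v_i$ such that
\[
\max_i|a_i|\le\Big\|\sum_ia_iv_i\Big\|\le C_0\Big(\sum_ia_i^2\Big)^{1/2}\qquad\text{for all }a\in\mathbb{R}^k.
\]
By the Hahn--Banach theorem, the coordinate functionals extend to elements of $Z$. For $j\le k$ and $\gamma=1/(2C_0\sqrt j)$, all points $\gamma\sum_{i\le j}\pm v_i$ lie in $\cK$. So $\fat(\gamma)\ge j$. Taking $j=\min\{k,\lfloor(T/m)^{2/3}\rfloor\}$ gives $\Psi_{\fat}=\Omega(j^{1/4}\sqrt{mT})$, and Theorem \ref{appl} yields the lower bound.

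For the upper bound, take a tree witnessing $\fat(\gamma)\ge D$. Follow a uniformly random path with signs $\xi_i$, and use the linear losses $-\xi_i\langle z_i,\cdot\rangle$. Any player has expected loss $0$, while the witness has expected loss at most $-\gamma D$. So $\gamma D\le\sqrt{QD}$, that is, $\fat(\gamma)\le Q/\gamma^2$. This gives $\Psi_{\fat}\le(Qm)^{1/3}T^{2/3}$.

The $2^D$ witnesses are also $2\gamma$-separated in norm, so comparing volumes gives $\fat(\gamma)\le n\log_2(1+1/\gamma)$. For $\gamma\ge1/T$, the geometric mean of the two bounds yields $\gamma\,\fat(\gamma)\le\sqrt{Qn\log_2(1+T)}$. Thus $\Psi_{\fat}=\tilde\cO((Qn)^{1/4}\sqrt{mT})$. Finally, $\fat(1/2)\ge1$ implies $Q\ge1/4$, so the term $\sqrt{mT}$ in Theorem \ref{appl} is absorbed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regr}]
If $p\le1$, the supremum in \eqref{psi} has order $\sqrt{mT}$, and is attained up to constants at a constant $\gamma$. If $p\ge1$, it is attained up to constants at $\gamma\asymp(m/T)^{1/(p+1)}$, where both terms have order $m^{1/(p+1)}T^{p/(p+1)}$. Apply Theorem \ref{appl}.
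\end{proof}

\end{document}
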